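# When Is Segregation Efficient? Linear Cohesion on a Uniform Ideological Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the alliance model of Allmis (2024), agents choose which ideologies to tolerate and benefit from allies who oppose their opponents. We ask which network maximizes welfare. We solve this problem in the large-population limit, assuming uniformly spread ideologies, benefits that are linear in cohesion, and quadratic tolerance costs. As tolerance becomes costlier relative to cohesion, the efficient network passes through five regimes: two equal camps, three equal camps, three camps whose wings oppose each other, four equal camps, and a connected society. We determine all thresholds. In this setting, efficient segregation is not monotone in the value of cohesion and never involves more than four camps.

**Keywords:** Networks, Efficiency, Cohesion, Tolerance, Segregation

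**JEL Classification Numbers:** D61, D74, D85

## 1 Introduction

When a faction makes peace with a rival, its other partners pay part of the price: they are left fighting an opponent who is now on good terms with one of their friends. Sharp boundaries between political camps prevent such divided loyalties. They also force agents near a boundary to oppose close neighbors and to work with distant ones.

Allmis (2024) builds a model around this tension. Agents on an ideological line pay for an interval of ideologies that they tolerate. Mutual tolerance creates an alliance, and all other pairs are in dispute. An agent's *cohesion* in a dispute is the number of her allies who also oppose her opponent. Allmis studies when equilibrium networks are segregated into cliques. We ask when they ought to be.

The question has a clean form because the strength component of the contests cancels when utilities are summed. A planner only trades cohesion against the cost of tolerance. We solve her problem for a large society with uniformly spread ideologies, linear benefits from cohesion, and the model's quadratic tolerance cost. She may choose any network that tolerance intervals can generate. The answer depends on one number, $\kappa$, the normalized cost of tolerance relative to the value of cohesion.

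First, the efficient society is connected exactly when $\kappa>3/2$. Otherwise it splits into two, three or four parts of equal size. One might expect costly tolerance to call for many small camps, but five camps are never efficient.

Second, segregation is not monotone in $\kappa$. It is efficient for $\kappa\le 1$ and for $\kappa^*\le\kappa\le 3/2$, where $\kappa^*\approx1.0743$. In the narrow range between, the planner forms three camps and puts the two wings of each camp in dispute. Making cohesion more valuable can therefore make it efficient for opponents to share allies.

The paper belongs to the study of efficient networks begun by Jackson and Wolinsky (1996). Johnson and Gilles (2000) place their connections model on a line, and Belhaj, Bervoets and Deroïan (2016) treat local complementarities. Links benefit third parties in those models. Here they harm third parties, a case studied in general terms by Buechel and Hellmann (2012). Alesina and Spolaore (1997) find the efficient number of groups on a line, taking a partition as given; we determine when a partition is optimal at all. Hiller (2017) studies the formation of signed networks, and Genicot (2022) studies networks based on tolerance.

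The closest mathematical work concerns densities of three-vertex subgraphs (Glebov et al., 2016; Liu, Mubayi and Reiher, 2021). Total cohesion counts triples with exactly one alliance, and we show that tolerance costs dominate a triangle count. For $\kappa<1/2$, this reduces our problem to the classical symmetrization of Zykov (1949), as used by Schelp and Thomason (1998). Bounds of this kind are not tight at the transition from three camps to four, which needs a different argument. Mutual-tolerance graphs appear in Soto and Thraves Caro (2013), and our ordered limit networks correspond to the semiorder limits of Janson (2011).

Section 2 sets up the model. Section 3 characterizes efficient networks, and Section 4 explains when they are segregated. Section 5 discusses the results and Section 6 concludes. Proofs are collected in the appendix.

## 2 The model

**Players:** There are $n$ agents with ideologies $\theta_1<\dots<\theta_n$ in $[0,1]$. We let $n\to\infty$ and assume $\max_i|\theta_i-i/n|\to0$. This holds almost surely for independent uniform draws.

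**Strategies and network formation:** Agent $i$ has an effort $x_i>0$ and a tolerance interval $[\underline t_i,\bar t_i]\ni\theta_i$. Two agents are *allies* if each tolerates the other's ideology, and *opponents* otherwise. A graph of alliances is *feasible* if some choice of intervals generates it.

**Benefits:** Let $\lambda_i$ be the strength of $i$, and let $\lambda_{ij}$ be the number of her allies who oppose $j$. We use the augmented Tullock specification of Allmis (2024) with cohesion exponent $\alpha=1$:

$$u_i=\sum_{j\text{ opposes }i}\Big(\frac{\lambda_i^\phi}{\lambda_i^\phi+\lambda_j^\phi}-\frac12+\beta\lambda_{ij}\Big)-cx_i-\tau\big[(\theta_i-\underline t_i)^2+(\bar t_i-\theta_i)^2\big].$$

**Welfare:** The strength terms of two opponents sum to zero, however strengths are determined. The same holds for the difference form of the contest. Efforts therefore enter welfare only as a cost, so we fix them and omit this constant. The cheapest intervals that generate a feasible network end at each agent's farthest allies, and we always use these.

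Set $\tau=\kappa\beta n^2$ with $\beta,\kappa>0$, so that cohesion and tolerance have the same order of magnitude. Normalized welfare is

$$w(G)=\frac1{n^3}\sum_i\sum_{j\text{ opposes }i}\lambda_{ij}-\frac\kappa n\sum_i\big[(\theta_i-\underline t_i)^2+(\bar t_i-\theta_i)^2\big].$$

A sequence of feasible networks $G_n$ is *asymptotically efficient* if $\max_G w(G)-w(G_n)\to0$. This includes every sequence of exact maximizers. Counting an agent as her own ally would change $w$ by $O(1/n)$ and affect no result.

**Network definitions:** A *limit network* is a measurable set $E\subseteq\{(x,y):0\le x<y\le1\}$ of allied pairs, defined up to null sets. A graph $G$ corresponds to the union $E_G$ of the squares $(\frac{i-1}n,\frac in]\times(\frac{j-1}n,\frac jn]$ over its allied pairs $i<j$. We say that $G_n$ *converges* to $E$ if the area of $E_{G_n}\triangle E$ tends to zero.

A graph or limit network is *ordered* if anyone located between two allies is allied to both. A *camp* is an interval whose members are allied to one another and to nobody else. A limit network is *segregated* if all its alliances lie within camps. A *cut* is a point of $(0,1)$ that no alliance crosses. An ordered network is *connected* if it has no cut.

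## 3 Efficient networks

Throughout, write
$$\gamma=\kappa-\tfrac12,\qquad a=1+\gamma .$$
Let $\ell(x)$ and $r(x)$ be the masses of allies to the left and right of $x$. Put $L(x)=x-\ell(x)$ and $R(x)=x+r(x)$. In an ordered network, $L$ and $R$ are nondecreasing and give the ends of the tolerance intervals. Define

$$W(E)=4\iint_E\Big[\frac12-a(y-x)\Big]dx\,dy-4\int_0^1\ell(x)r(x)\,dx. \tag{1}$$

On ordered networks, $W$ is the limit of welfare. It is continuous in the area of the symmetric difference, and ordered networks form a compact set by Helly's theorem. Hence $W$ has a maximum $W^*$ on them. We call its ordered maximizers *optimal*.

**Lemma 1.** *Suppose $\kappa<1/2$ or $\kappa\ge1$.*

*(i) Maximal welfare tends to $W^*$, and every asymptotically efficient sequence has a subsequence converging to an optimal network.*

*(ii) If $\kappa<1/2$, every optimal network is segregated.*

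*(iii) If $\kappa\ge1$, optimal networks maximize $W$ among all limit networks.*

The planner thus gains nothing from alliances that skip over intermediate ideologies. The remaining values of $\kappa$ are handled by interpolation. Our main result is the following.

**Proposition 1.** *In the model of Section 2, let $\kappa^*\approx1.0743$ be the unique root of $72\kappa^3-268\kappa^2+310\kappa-113$ in $(1,1.075)$. Every asymptotically efficient sequence converges to*

*(i) two equal camps, if $0<\kappa<3/10$;*

*(ii) three equal camps, if $3/10<\kappa\le1$;*

*(iii) three divided camps, if $1<\kappa<\kappa^*$: two agents are allied exactly when they lie in the same third of $[0,1]$ and are less than $1/(6\kappa-3)$ apart;*

*(iv) four equal camps, if $\kappa^*<\kappa\le3/2$;*

*(v) a connected ordered network, if $\kappa>3/2$. It is the only ordered network with continuous $L$ and $R$ such that, for all $x$,*
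$$R(R(x))-L(x)+\gamma\,(R(x)-x)\le\tfrac12,\quad\text{with equality if }R(x)<1. \tag{2}$$

*At $\kappa=3/10$ and $\kappa=\kappa^*$, the possible subsequential limits are exactly the networks of the two adjacent cases.*

The limiting welfare in the first four cases is as follows.

| Network | Welfare |
|---|---|
| Two camps | $\frac14-\frac\kappa6$ |
| Three camps | $\frac29-\frac{2\kappa}{27}$ |
| Three divided camps | $\frac29-\frac{2\kappa}{27}+\frac{8(\kappa-1)^3}{27(2\kappa-1)^2}$ |
| Four camps | $\frac3{16}-\frac\kappa{24}$ |

To see where $3/2$ comes from, note that an ordered network satisfies $\iint_E(y-x)=\frac12\int r^2=\frac12\int\ell^2$. With degree $d=\ell+r$, equation (1) becomes

$$W=\int_0^1\Big[d-\Big(\frac54+\frac\kappa2\Big)d^2+\Big(\frac34-\frac\kappa2\Big)(r-\ell)^2\Big]. \tag{3}$$

For a given degree, a lopsided tolerance interval costs more. However, allies on the same side of an agent are also allied to each other, which helps cohesion. The second effect dominates exactly when $\kappa<3/2$.

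## 4 Cohesion and segregation

The other thresholds reflect the value of a single alliance and the need for a whole number of camps.

**Lemma 2.** *Let $\kappa\ge1$. In an optimal network, almost every pair $x<y$ is allied if*
$$R(y)-L(x)+\gamma(y-x)<\tfrac12$$
*and opposed if the reverse strict inequality holds.*

The planner allows an alliance when the two agents' neighborhoods together stretch over less than half of society, after a charge for their distance. Two adjacent camps must therefore contain at least half of the population. This rules out five camps.

The same rule explains the divided camps. The alliance between the two ends of a camp of size $1/3$ is worth keeping only if $\kappa\le1$. Yet three camps remain better than four until $\kappa=15/14$. In between, the best partition can be improved by dropping its longest alliances.

**Corollary 1.** *A segregated network is efficient in the limit if and only if $\kappa\le1$ or $\kappa^*\le\kappa\le3/2$.*

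Finding the best network in this gap requires excluding all other patterns of overlap. Given positive lengths $m=(m_1,\dots,m_k)$ with sum one, divide $[0,1]$ into consecutive *blocs* of these lengths. Set

$$p_i=\frac{(\frac12-m_i-m_{i+1})_+}{\gamma},\qquad h_i=\frac{(am_i-\frac12)_+}{\gamma},\qquad p_0=p_k=0.$$

In the network $E(m)$, two members of bloc $i$ are allied if their distance is below $m_i-h_i$. Members of blocs $i$ and $i+1$ are allied if their distance is below $p_i$. There are no other alliances.

**Lemma 3.** *Let $1\le\kappa<\sqrt5/2$. Every optimal network equals $E(m)$ for some $m$ satisfying*
$$p_{i-1}+p_i\le m_i,\qquad 2h_i\le m_i,\qquad h_i(p_{i-1}+p_i)=0\qquad\text{for all }i. \tag{4}$$

In this range, an agent may help to bridge her bloc to one neighboring bloc, but never to both. The planner's problem is then finite-dimensional. The proof of Proposition 1 shows that she builds no bridges at all.

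For $\kappa>3/2$, blocs disappear. Consider a maximal chain $0<y_1<\dots<y_k<1$ with $y_{j+1}=R(y_j)$, and let $g_0,\dots,g_k$ be the lengths into which it divides $[0,1]$. Condition (2) gives $g_{j-1}+ag_j+g_{j+1}=\frac12$ for $0<j<k$. Hence, for constants $C,C'$,
$$g_j=\frac1{2\kappa+5}+C\rho^{\,j}+C'\rho^{\,k-j},\qquad \rho=\frac{-a+\sqrt{a^2-4}}2\in(-1,0).$$
Tolerance has a baseline radius of $1/(2\kappa+5)$. Each end of the spectrum adds an alternating deviation that fades with distance from that end.

## 5 Discussion

**Private incentives:** A new alliance lowers by $\beta$ the cohesion benefit of every third party allied to exactly one of its members, and raises no third party's cohesion benefit. Take four equal camps with $\theta_i=i/n$. The two agents at a boundary would each gain about $\beta n/4$ in cohesion by allying, at a tolerance cost of only $\kappa\beta$. Leaving strengths aside, they want to be more tolerant than the planner allows.

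**Triangle densities:** Let $T_j$ count the triples with exactly $j$ alliances. The proof of Lemma 1 gives $w\le(2T_1-4\kappa T_3)/n^3+o(1)$. Glebov et al. (2016) determine the possible limiting densities of $(T_1,T_3)$ over all graphs, which yields the planner's value wherever equal cliques maximize this bound.

The bound is not tight in general. At $\kappa=15/14$, take two cliques of mass $7/24$, together with two cliques of mass $5/24$ joined by a regular bipartite graph of density $2/5$. The bound then equals $1/7+1/2016$, whereas maximal welfare is $1/7+1/12096$.

**Scope:** Our proofs use linear cohesion, quadratic costs and uniform ideologies. We make no claim for other specifications. The results describe all but a vanishing share of pairs in a large society, and they do not rely on any equilibrium analysis.

## 6 Conclusion

With linear cohesion and quadratic tolerance costs on a uniform ideological line, the efficient network of a large society can be determined completely. Costly tolerance calls for one connected society of overlapping neighborhoods. Cheaper tolerance calls for at most four equal parts. These parts are cliques except on one interval of parameters, where it is better to let three camps quarrel internally than to create a fourth.

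## References

Alesina, A. and E. Spolaore (1997). On the number and size of nations. *Quarterly Journal of Economics* 112, 1027–1056.

Allmis, P. (2024). Cohesion, ideology, and tolerance. arXiv preprint, July 2024.

Belhaj, M., S. Bervoets and F. Deroïan (2016). Efficient networks in games with local complementarities. *Theoretical Economics* 11, 357–380.

Buechel, B. and T. Hellmann (2012). Under-connected and over-connected networks: the role of externalities in strategic network formation. *Review of Economic Design* 16, 71–87.

Genicot, G. (2022). Tolerance and compromise in social networks. *Journal of Political Economy* 130, 94–120.

Glebov, R., A. Grzesik, P. Hu, T. Hubai, D. Král' and J. Volec (2016). Densities of 3-vertex graphs. arXiv:1610.02446.

Hiller, T. (2017). Friends and enemies: a model of signed network formation. *Theoretical Economics* 12, 1057–1087.

Jackson, M. O. and A. Wolinsky (1996). A strategic model of social and economic networks. *Journal of Economic Theory* 71, 44–74.

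Janson, S. (2011). Limits of interval orders and semiorders. arXiv:1104.1264.

Johnson, C. and R. P. Gilles (2000). Spatial social networks. *Review of Economic Design* 5, 273–299.

Liu, X., D. Mubayi and C. Reiher (2021). The feasible region of induced graphs. arXiv:2106.16203.

Schelp, R. H. and A. Thomason (1998). A remark on the number of complete and empty subgraphs. *Combinatorics, Probability and Computing* 7, 217–219.

Soto, M. and C. Thraves Caro (2013). (c-)AND: A new graph model. arXiv:1306.1957.

Zykov, A. A. (1949). On some properties of linear complexes. *Matematicheskii Sbornik* 24, 163–188.

## Appendix A. Proofs

### Proof of Lemma 1

**Step 1: Counting.** Let $G$ be any graph on $\{1,\dots,n\}$. Say that $i$ *spans* $h\ne i$ if $h$ is an ally of $i$ or lies between $i$ and one of her allies. The ordered pair $(i,h)$ is *unreturned* if $i$ spans $h$ but they are not allied. In a feasible network, agents who span each other are allied.

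Let $K$ be the sum of $2|i-h|-1$ over all pairs in which $i$ spans $h$, and let $X$ be the same sum over unreturned pairs. Then $K$ adds up the squared index distances from each agent to her farthest ally on each side. Uniformly over feasible networks,
$$w=U/n^3+o(1),\qquad U=2T_1-\kappa K.$$

Let $M$ be the number of alliances and $\Lambda$ the sum of their index lengths. Let $\ell_i,r_i$ count the left and right allies of $i$, and put $P=\sum_i\ell_ir_i$. Among triples $i<h<j$ with $i,j$ allied, let $V$ count those where $h$ is allied to exactly one of them, and $Q$ those where $h$ is allied to neither. Then
$$K=4\Lambda-2M+X,\qquad \Lambda=M+T_3+V+Q,$$
$$P=T_2+T_3-V,\qquad (n-2)M=T_1+2T_2+3T_3.$$
Substitution gives
$$U=U^\circ-2V-(\kappa X-2Q),\qquad U^\circ=2(n-1+\kappa)M-4a\Lambda-4P. \tag{A-1}$$

Let $\sigma_h$ and $\sigma'_h$ count the unreturned pairs $(i,h)$ with $i<h$ and $i>h$, respectively. Since $\sigma$ distinct positive odd numbers sum to at least $\sigma^2$,
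$$X\ge\sum_h(\sigma_h^2+\sigma_h'^2)\ge2\sum_h\sigma_h\sigma'_h\ge2Q. \tag{A-2}$$

For every graph, $U^\circ/n^3=W(E_G)+O(1/n)$. Ordered graphs are feasible and have $V=Q=X=0$, so $U=U^\circ$ on them. Each is within $O(1/n)$ of an ordered limit network, and every ordered limit network is a limit of ordered graphs. Thus the maximum of $U/n^3$ over ordered graphs tends to $W^*$.

**Step 2: The case $\kappa\ge1$.** Here $U\le U^\circ$. Among all graphs maximizing $U^\circ$, choose one with the most alliances. Put $A_j=aj+r_j$ and $B_i=ai-\ell_i$. Adding or deleting one alliance shows that $i<j$ are allied exactly when
$$A_j-B_i\le(n-1+\kappa)/2.$$
The graph is therefore ordered if $A$ and $B$ are nondecreasing.

Fix $i$. Let $\chi$ equal one if $i$ and $i+1$ are allied and zero otherwise. Put $\Delta_r=r_i-\chi-r_{i+1}$ and $\Delta_\ell=\ell_{i+1}-\chi-\ell_i$, so that
$$A_{i+1}-A_i=a-\chi-\Delta_r,\qquad B_{i+1}-B_i=a-\chi-\Delta_\ell.$$
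If $A_{i+1}<A_i$, then $\Delta_r>0$ because $a>1$. Some $j>i+1$ is then allied to $i$ but not to $i+1$. This forces $B_{i+1}<B_i$, so $\Delta_\ell>0$. Symmetrically, $B_{i+1}<B_i$ also makes both differences positive.

Now exchange the positions of the two agents. This lowers $\Lambda$ by $\Delta_\ell+\Delta_r$ and raises $P$ by $\chi(\Delta_\ell+\Delta_r)$. It strictly raises $U^\circ$, a contradiction.

Hence $U^\circ$ has an ordered maximizer, and maximal welfare tends to $W^*$. Part (iii) follows because every limit network is a limit of sets $E_G$.

An asymptotically efficient sequence must have $\kappa X-2Q=o(n^3)$. For $\kappa>1$, this gives $X=o(n^3)$ by (A-2).

The same conclusion holds at $\kappa=1$. There, each inequality in (A-2) is tight up to $o(n^3)$. Suppose that $k$ of the $\sigma_h$ agents nearest to $h$ on the left do not form unreturned pairs $(i,h)$. This creates slack of at least $2k^2$ in the first inequality, and likewise on the right. So all but $o(n^2)$ pairs $(i,h)$ with $h-\sigma_h\le i\le h+\sigma_h'$ are unreturned. Also $\sum_h(\sigma_h-\sigma'_h)^2=o(n^3)$.

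If $X\ne o(n^3)$, then along a subsequence at least $\varepsilon n$ agents have $\sigma_h,\sigma'_h\ge\varepsilon n$, for some $\varepsilon>0$. The number of pairs of these agents within distance $\varepsilon n$ is of order $n^2$. Almost all such pairs span each other without being allied, which contradicts feasibility.

**Step 3: The case $\kappa<1/2$.** Put $\eta=\frac12-\kappa$ and $S=2T_1+\eta T_2-4\kappa T_3$. Since $K\ge4T_3+X$,
$$U\le S-\eta T_2-\kappa X.$$
For allies $i,j$, let $G^i$ be obtained by giving $j$ the same relations to third parties as $i$, and define $G^j$ symmetrically. Then $S(G^i)+S(G^j)-2S(G)$ equals $1-2\kappa$ times the number of third parties allied to exactly one of $i,j$. So every maximizer of $S$ is a disjoint union of cliques.

Placing these cliques consecutively gives an ordered graph with $U=S-2\kappa M$. Thus maximal welfare tends to $W^*$, and asymptotically efficient sequences have $T_2=o(n^3)$ and $X=o(n^3)$.

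Apply this to ordered graphs converging to an optimal $E$. Triples with exactly two alliances have measure zero in $E$. For almost every $x$, the function $R$ therefore equals $R(x)$ on $(x,R(x))$. This proves (ii).

**Step 4: Convergence.** In both cases $X=o(n^3)$, so there are $o(n^2)$ unreturned pairs. Pass to a subsequence along which the indicators of $E_{G_n}$ converge weakly in $L^2$ to a function $g$. Let $E$ consist of the pairs $x<y$ for which $g$ has positive integral over $(0,x)\times(y,1)$. This set is open and ordered, and $g=0$ almost everywhere outside it.

Take $(x,y)\in E$. A positive fraction of all agents lie to the left of $x$ and span everyone between $x$ and $y$. Hence all but $o(n)$ agents between $x$ and $y$ have an ally to the left of $x$. Each of them spans everyone between $x$ and herself, so all but $o(n^2)$ pairs between $x$ and $y$ are allied.

Thus $g$ is the indicator of $E$. Weak convergence of indicators to an indicator is strong, so $G_n$ converges to $E$. Finally, $U\le U^\circ+X$ gives $W(E)\ge W^*$. ∎

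### Proof of Lemma 2

Write $J=W/4$, $A(y)=R(y)+\gamma y$ and $B(x)=L(x)+\gamma x$. Fix $t$ and alter only pairs $x<t<y$. This changes $r$ only to the left of $t$, and $\ell$ only to the right. Thus $J$ is linear in these changes, with coefficient
$$\tfrac12-a(y-x)-\ell(x)-r(y)=\tfrac12-A(y)+B(x). \tag{A-3}$$
Apply Lemma 1(iii) for every rational $t$. ∎

We record some consequences. Taking one-sided limits gives
$$x<y\le R(x+)\ \Longrightarrow\ A(y-)-B(x+)\le\tfrac12, \tag{A-4}$$
$$x>0,\quad R(x-)\le y<1\ \Longrightarrow\ A(y+)-B(x-)\ge\tfrac12. \tag{A-5}$$

Next, $R(x+)>x$ for all $x<1$. Otherwise $L\ge x$ to the right of $x$, and applying (A-5) at $(x',R(x'-))$ with $x'\downarrow x$ gives $0\ge\frac12$.

Finally, as measures on $(0,1)$,
$$\gamma\,dR\le dL+\gamma\,dx,\qquad\gamma\,dL\le dR+\gamma\,dx. \tag{A-6}$$
For the first inequality, take $0<x_1\le x_2<1$ with $y_1=R(x_1-)<y_2=R(x_2+)$. By (A-4) and (A-5),
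$$\gamma(y_2-y_1)\le A(y_2-)-A(y_1+)\le B(x_2+)-B(x_1-).$$
The second follows by reflection. In particular, $L$ and $R$ have the same points of discontinuity in $(0,1)$.

### Proof of Lemma 3

The assumption on $\kappa$ implies $\nu:=1/\gamma-\gamma>1$. We construct the blocs from left to right. At each stage we have points $x_0\le t<s=R(t+)$ such that $(x_0,s)$ is a clique and $L\equiv x_0$ on $(t,s)$. Initially, and after each cut, we take $t=x_0$ to be zero or that cut.

If $R(s-)=s$, the current component ends with the bloc $(x_0,s)$. Otherwise put $e=R(s-)$ and $Y=(s,e)$. For $y\in Y$ we have $t<L(y)<s$, so $B$ is continuous at $L(y)$. At continuity points $y\in Y$ of $R$, (A-4) and (A-5) give
$$R(y)-x_0+\gamma\,(y-L(y))=\tfrac12. \tag{A-7}$$

**Case 1: $R(e-)>e$.** Put $z=R(e+)$ and $Z=(e,z)$. We claim that $L$ is constant on $Z$.

Both $Y$ and $Z$ are cliques. We vary three sets of alliances and keep all others fixed:

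- $y\in Y$ is allied to the part $(\xi(y),s)$ of $(t,s)$;
- $y\in Y$ is allied to the part $(e,\zeta(y))$ of $Z$;
- $u>z$ is allied to the part $(\omega(u),z)$ of $Z$.

The optimal network has $\xi=L$, $\zeta=R$ and $\omega=\min\{L,z\}$. For any measurable choice of these functions, $v\in Z$ has $\ell(v)=v-e+|\{\zeta>v\}|$ and $r(v)=z-v+|\{\omega<v\}|$. Hence
$$J=\text{const}+\int_YF\,dy+\int_z^1H\,du-I,\qquad I=\int_Y\int_z^1(\zeta(y)-\omega(u))_+\,du\,dy,$$
where
$$F=\int_\xi^s\big[\tfrac12-a(y-x)-(x-x_0)\big]dx+\int_e^\zeta\big[\tfrac12-a(v-y)-(z-v)\big]dv-(y-\xi)(\zeta-y),$$
$$H=\int_\omega^z\big[\tfrac12-a(u-v)-(v-e)-r(u)\big]dv.$$
These are quadratic polynomials in $(\xi,\zeta)$ and in $\omega$. Their quadratic parts are $\xi\zeta-\frac\gamma2(\xi^2+\zeta^2)$ and $-\frac\gamma2\omega^2$. On $Z$, the distributions of $\zeta$ and $\omega$ at the optimum are $dL$ and $dR$.

Let $\varphi$ be smooth with compact support in $Z$, and let $\vartheta\in\mathbb R$. Perturb
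$$\zeta\mapsto\zeta+\varepsilon\varphi(\zeta),\qquad\omega\mapsto\omega+\varepsilon\vartheta\varphi(\omega),\qquad\xi\mapsto\xi+\varepsilon\varphi(\zeta)/\gamma.$$
The last change is made only on a compact interval $Y'\subset Y$, so that $\xi$ stays in $(t,s)$ for small $|\varepsilon|$. By Lemma 1(iii), $J(\varepsilon)+J(-\varepsilon)\le2J(0)$. Divide by $\varepsilon^2$, let $\varepsilon\to0$, and then let $Y'$ exhaust $Y$. This gives
$$\nu\int\varphi^2dL-\gamma\vartheta^2\int\varphi^2dR\le\liminf_{\varepsilon\downarrow0}\frac{I(\varepsilon)+I(-\varepsilon)-2I(0)}{\varepsilon^2}. \tag{A-8}$$
The numerator on the right equals, for small $\varepsilon$,
$$\iint_{Z\times Z}\big(\varepsilon|\varphi(v)-\vartheta\varphi(v')|-|v-v'|\big)_+\,dL(v)\,dR(v'). \tag{A-9}$$

For $\vartheta=1$, this vanishes for small $\varepsilon$. Thus $\nu\,dL\le\gamma\,dR\le dL+\gamma\,dv$ on $Z$. Since $\nu>1$, both $L$ and $R$ are Lipschitz on $Z$.

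For general $\vartheta$, substitute $v'=v+\varepsilon q$ in (A-9). The densities $L',R'$ are bounded and translation is continuous in $L^1$, so (A-9) equals
$$\varepsilon^2(1-\vartheta)^2\int\varphi^2L'R'+o(\varepsilon^2).$$
By (A-8), almost everywhere on $Z$,
$$\nu L'\le R'\big[\gamma\vartheta^2+(1-\vartheta)^2L'\big]$$
for all rational $\vartheta$, and hence for all $\vartheta$. Choose $\vartheta=L'/(\gamma+L')$ and use (A-6):
$$\nu L'\le\frac{\gamma R'L'}{\gamma+L'}\le L'.$$
Thus $L'=0$, which proves the claim.

Write $L\equiv y_0$ on $Z$. Then $s\le y_0<e$, because $R(s-)=e<R(e-)$. It follows that $R\equiv z$ on $(y_0,e)$, so $R$ is continuous at $e$. By (A-6), so is $L$, and $y_0=L(e-)\le s$.

Hence $y_0=s$ and $R\equiv z$ on $Y$. By (A-7), $L(y)=y-p$ on $Y$, where
$$\gamma p=\tfrac12-(z-x_0),\qquad p=e-s,\qquad s-p\ge t.$$
The cliques $(x_0,s)$ and $(s,z)$ are thus joined by a bridge of the width prescribed in $E(m)$. Record $(x_0,s)$ as a bloc and continue with $(s,e,z)$ in place of $(x_0,t,s)$. At every stage $t-x_0$ is the width of the preceding bridge, so $s-p\ge t$ is the first condition in (4).

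**Case 2: $R(e-)=e$.** The component ends at $e$, and $R\equiv e$ on $Y$. By (A-7), $L(y)=y-p$ on $Y$, where $\gamma p=\frac12-(e-x_0)$, $s-p\ge t$ and $e-p\le s$.

If $e-p=s$, record the cliques $(x_0,s)$ and $Y$ as blocs. They are joined by a bridge of the prescribed width.

If $e-p<s$, then $R\equiv e$ near $s$, so $L$ is continuous at $s$. This gives $s-p=x_0=t$. The whole component is then $(x_0,e)$, and its members are allied exactly when their distance is below $p$. Record it as a single bloc of length $m_i\in(p,2p)$. We have $m_i-p=(am_i-\frac12)/\gamma=h_i$, and $2h_i\le m_i$.

**Completing the construction.** For a bloc that is a clique, (A-4) at its two ends gives $am_i\le\frac12$, so $h_i=0$. For two blocs separated by a cut, (A-5) at the cut gives $m_i+m_{i+1}\ge\frac12$, so $p_i=0$. The network therefore agrees with $E(m)$, and (4) holds.

Finally, $2p_i\le m_i+m_{i+1}$ implies $m_i+m_{i+1}\ge1/(2+\gamma)$, so the construction terminates. ∎

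### Proof of Proposition 1

Put $D=2+\gamma$ and $b=2D/3=1+2\kappa/3$. A camp of length $m$ contributes
$$f(m)=m^2-bm^3$$
to $W$. Thus $k$ equal camps yield $W_k=1/k-b/k^2$. Outside $[\frac12,1)$, Lemma 1 reduces the proof to finding the optimal networks.

**Case 1: $\kappa<1/2$.** An optimal network is segregated, and rearranging its camps does not affect $W$. The camps cover the population, since leftover mass could form a small camp with $f>0$. We have
$$f(m)+f(m')=f(m+m')+\big(3b(m+m')-2\big)mm'.$$
Any two camps have total size at least $2/(3b)>\frac12$, since otherwise merging them is an improvement. So there are at most three camps.

If two camps have total size above $2/(3b)$, they must be equal. If their total is exactly $2/(3b)$, merging them gives an optimum with two unequal camps of total size $1>2/(3b)$, which is impossible. All camps are therefore equal. Finally, $W_1<0$ and $W_2-W_3=(3-10\kappa)/108$.

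**Case 2: $1\le\kappa\le1.075$.** Here $\frac12\le\gamma\le0.575$, and an optimal network is some $E(m)$ satisfying (4).

Obtain $E(m)$ from the network whose blocs are camps. Consider a pair at distances $u,v$ on either side of the boundary between blocs $i$ and $i+1$. If it belongs to the bridge, its coefficient (A-3) is $\gamma(p_i-u-v)$. Similarly, a deleted pair at distances $u,v$ from the two ends of bloc $i$ has coefficient $-\gamma(h_i-u-v)$.

The only further change in $J$ is $-\int\delta\ell\,\delta r$, where $\delta\ell,\delta r$ are the changes in $\ell,r$. At distance $v$ from the left end of bloc $i$,
$$|\delta\ell|\le(p_{i-1}-v)_++(v-m_i+h_i)_+,\qquad|\delta r|\le(v-m_i+p_i)_++(h_i-v)_+.$$
Under (4), the product vanishes. Hence $W(E(m))=\Phi(m)$, where
$$\Phi(m)=\sum_if(m_i)+\frac{2\gamma}3\sum_i(h_i^3+p_i^3).$$

If $m'$ is within $\varepsilon$ of such an $m$, the same bounds give $\int|\delta\ell\,\delta r|=O(\varepsilon^2)$. The parts of the bridges truncated by the ends of blocs also have area $O(\varepsilon^2)$. Thus $W(E(m'))=\Phi(m')+O(\varepsilon^2)$. By Lemma 1(iii), an optimal $m$ is therefore a critical point of $\Phi$ subject to $\sum_i m_i=1$.

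Condition (4) implies $m_i\le1/D\le m_i+m_{i+1}$. Since $2<D<3$, the number of blocs is three, four or five.

*Five blocs.* The inequalities $p_1\le m_1$ and $p_4\le m_5$ give $am_1+m_2\ge\frac12$ and $am_5+m_4\ge\frac12$. Their sum yields $m_3\le\gamma(m_1+m_5)$. The inequality $p_2+p_3\le m_3$ yields $m_1+m_5\le am_3$. Together these contradict $a\gamma<1$.

*Four blocs.* Write $m_i=\frac14+u_i$. For $t>0$, the value of $\Phi$ at the lengths $\frac14+tu_i$ is $W_4-qt^2+C(t)$, where $q=\frac\gamma2\sum_i u_i^2$ and
$$C(t)=t^3\Big[-b\sum_i u_i^3+\frac2{3\gamma^2}\sum_{i<4}(-u_i-u_{i+1})_+^3\Big]+\frac2{3\gamma^2}\sum_i\Big(atu_i-\frac{1-\gamma}4\Big)_+^3.$$
Since $\gamma<1$, we have $C'(1)\ge3C(1)$. Criticality gives $C'(1)=2q$, so $\Phi(m)\le W_4-q/3$. Four equal camps attain $W_4$, so $q=0$ and the blocs are four equal camps.

*Three blocs.* Each length lies in $[1-2/D,\,1/D]\subseteq[1/(2D),\,1/D]$, and all $p_i$ vanish. Thus $\Phi=\sum_i\Psi(m_i)$, where
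$$\Psi(m)=f(m)+\frac2{3\gamma^2}\big(am-\tfrac12\big)_+^3.$$
We show that, on this interval, $\Psi$ lies strictly below its tangent at $\frac13$ except at that point. For $0<u\le\bar u=\frac1D-\frac13$,
$$\Psi(\tfrac13+u)-\Psi(\tfrac13)-\Psi'(\tfrac13)u=u^2(c_2+c_3u),$$
where
$$c_2=1-\frac{2D}3+\frac{a^2(2\gamma-1)}{3\gamma^2},\qquad c_3=\frac23\Big(\frac{a^3}{\gamma^2}-D\Big)>0.$$
Direct calculation gives
$$c_2+c_3\bar u=\frac{4\gamma^3+8\gamma^2+\gamma-4}{9\gamma^2D}<0,$$
because the numerator is increasing and is below $-0.019$ at $\gamma=0.575$. This settles the range to the right of $\frac13$ and shows that $\Psi''(\frac13)=2c_2<0$.

The function $\Psi''$ is convex and vanishes at $1/(2D)$. So $\Psi$ is strictly concave on $[1/(2D),\frac13]$, which settles the range to the left. Summing the tangent inequalities shows that the three blocs must be equal.

Three equal blocs have $h_i=(2\gamma-1)/(6\gamma)$ and satisfy (4). Their alliance radius is $\frac13-h_i=1/(6\kappa-3)$, and their welfare is $W_3+(2\gamma-1)^3/(108\gamma^2)$. At $\kappa=1$ they are ordinary camps. Their advantage over four camps is
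$$\frac{9\gamma^3-20\gamma^2+12\gamma-2}{216\gamma^2}.$$
The numerator is strictly decreasing on $[0.5,0.575]$, positive at the left end and negative at the right end. It equals one eighth of the cubic defining $\kappa^*$. This proves the proposition for $1\le\kappa\le\kappa^*$.

**Case 3: $1/2\le\kappa<1$.** The welfare of a fixed network is affine in $\kappa$. Three equal camps are asymptotically efficient at $2/5$ and at $1$, and hence in between. A sequence that is asymptotically efficient at an intermediate value must then be so at both ends. It therefore converges to three equal camps.

**Case 4: $\kappa^*<\kappa\le3/2$.** At $\kappa=3/2$, equation (3) gives $W=\int(d-2d^2)\le\frac18$, with equality exactly when $R-L=\frac14$ almost everywhere. Equality forces $R(0+)=\frac14$. Then $L=0$ and $R=\frac14$ on $(0,\frac14)$, so this interval is a camp. Repeating the argument gives four equal camps.

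These camps are thus uniquely optimal at $3/2$, and they are optimal at $\kappa^*$. Since $W(E)$ is affine in $\kappa$, they are uniquely optimal in between.

**Case 5: $\kappa>3/2$.** Now $\gamma>1$. Adding the inequalities in (A-6) gives $(\gamma-1)(dL+dR)\le2\gamma\,dx$. So $L$ and $R$ are Lipschitz, and we extend them continuously to $[0,1]$. Since $R(x)>x$ for $x<1$, there is no cut. Conditions (A-4) and (A-5) give (2).

Suppose that two ordered networks with continuous boundaries $(L,R)$ and $(\tilde L,\tilde R)$ satisfy (2). Let $\varepsilon\ge0$ be the least number such that
$$\tilde R(x-\varepsilon)\le R(x)+\varepsilon\quad\text{and}\quad R(x-\varepsilon)\le\tilde R(x)+\varepsilon\qquad\text{for all }x\in[\varepsilon,1].$$
If $\varepsilon>0$, one of these inequalities binds somewhere. Say $\tilde R(x-\varepsilon)=y+\varepsilon$, where $y=R(x)<1$.

The second inequality, applied at $y+\varepsilon$, gives $\tilde R(y+\varepsilon)\ge R(y)-\varepsilon$. Applied at $L(x)+\varepsilon$, it gives $\tilde R(L(x)+\varepsilon)\ge x-\varepsilon$, and hence $\tilde L(x-\varepsilon)\le L(x)+\varepsilon$. Using (2) for both networks,
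$$\tfrac12\ge\tilde R(y+\varepsilon)-\tilde L(x-\varepsilon)+\gamma(y-x+2\varepsilon)\ge\tfrac12+2(\gamma-1)\varepsilon,$$
a contradiction. Hence $\varepsilon=0$ and the two networks coincide. ∎
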